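# On the Approximability of Minimax Regret and Distributionally Favorable Optimization over Arbitrary Convex Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluating the worst-case regret of a decision is a Distributionally Favorable Optimization (DFO) problem and is NP-hard. We determine, within a factor of two, how well regret can nevertheless be minimized over every convex ambiguity set on $N$ scenarios. The answer comes from the Hurwicz criterion. Let $\kappa_\lambda$ be the least number of distributions in the set whose best case never exceeds the Hurwicz value at optimism level $\lambda$. Then $\kappa_\lambda+1$ convex programs give a decision whose regret is at most $2/\lambda$ times the minimum, while ratio $1/\lambda$ requires essentially $\kappa_\lambda/N$ oracle calls. The same number governs the cost of approximating DFO and the number of integer variables in its mixed-integer convex approximations. With polynomially many calls, the best regret ratio is $\Theta(\sqrt N)$ for the worst ambiguity set, $\Theta(N^{1/4})$ for $\chi^2$ balls, and $\Theta(\log N/\log\log N)$ for Kullback–Leibler balls. For explicit linear programs with a uniform cap on scenario probabilities, sample average approximation has the best polynomial-time ratio unless NP = RP. In particular, the factor 2 of the midpoint rule for linear programs with interval costs is optimal under this assumption.

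## 1 Introduction

Consider a decision set $\mathcal X\subseteq\mathbb R^n$, scenarios $\xi^1,\dots,\xi^N$, and a nonempty compact convex set $\mathcal P\subseteq\mathbb R^N$ of probability vectors. Write $Q(x)=(Q(x,\xi^i))_{i\in[N]}$ for the loss vector of a decision $x$. The best-case, worst-case and Hurwicz values of a vector $v$ are
$$F(v)=\min_{p\in\mathcal P}p^\top v,\qquad D(v)=\max_{p\in\mathcal P}p^\top v,\qquad H_\lambda(v)=\lambda F(v)+(1-\lambda)D(v),$$
where $\lambda\in(0,1]$ is the level of optimism. The Hurwicz model is
$$v_\lambda=\min_{x\in\mathcal X}H_\lambda(Q(x)),\tag{1}$$
and DFO is the case $\lambda=1$. The minimax regret model is
$$R^*=\min_{x\in\mathcal X}R(x),\qquad R(x)=\max_{y\in\mathcal X}D\big(Q(x)-Q(y)\big).\tag{2}$$

Jiang and Xie [1] motivate DFO by its role in these two models. They show that DFO is NP-hard in general, and they identify ambiguity sets for which it is tractable or mixed-integer convex programming representable (MICP-R). Since $R(x)=-\min_yF(Q(y)-Q(x))$, the difficulty of DFO already arises in evaluating the regret of one decision.

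This paper asks what an efficient method can still guarantee for a given ambiguity set. We study two guarantees for a decision $x\in\mathcal X$:
$$F(Q(x))\le v_\lambda\quad(\text{optimism level }\lambda),\qquad\qquad R(x)\le\alpha R^*\quad(\text{regret ratio }\alpha).$$
Their costs turn out to be governed by the same geometric quantity, with $\alpha$ of order $1/\lambda$.

**Assumption 1.** Set $\mathcal X$ is nonempty, compact and convex, and $p^\top Q(x)$ is continuous and convex in $x$ for each $p\in\mathcal P$.

Every compact convex set in $\mathbb R^{N-1}$ is an affine copy of a set of probability vectors. Hence the results also cover losses that are affine in a parameter from any compact convex uncertainty set.

### 1.1 Relevant Literature

Minimax regret linear programming is NP-hard even with interval costs [2]. The standard approximation optimizes against one central scenario. This gives ratio 2 for interval costs [3] and for centrally symmetric sets [4], and a ratio equal to the number of scenarios for a finite list [5]. Recent work gives exact transformations of uncertainty sets [6] and exact convex reformulations of particular regression and control problems [7, 8]. We are not aware of an earlier sublinear ratio for general convex sets, or of a matching lower bound for each set.

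The MICP-R notion is due to Lubin, Vielma and Zadik [9]. Xu, Wei and Yu [10] recently proved that compact MICP-R sets are finite unions of convex sets. Our representability result is quantitative and allows approximation.

Several techniques are borrowed. Hiding a vertex from an oracle is a standard argument in computational convexity [11], and ε-nets have been used for geometric covering [12]. Our use of optimal designs parallels [13], and the greedy procedure in Theorem 4 adapts one of Bertsimas and Goyal [14]. Section 5 uses strong probabilistically checkable proofs [15] and the conditioning argument of [16, 17].

### 1.2 Contributions

We introduce the Hurwicz covering number $\kappa_\lambda(\mathcal P)$. Theorems 1–3 show that it controls minimax regret, DFO and MICP-R for every ambiguity set. We then estimate it for the worst sets and for the standard data-driven ones. Table 1 lists the resulting regret ratios.

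**Table 1.** Best attainable regret ratio.

| Ambiguity set | Ratio | Lower bound model | Result |
|---|---|---|---|
| Any set, where $\lambda$ is the largest level with polynomial $\kappa_\lambda$ | between $1/\lambda$ and $2/\lambda$ | oracle | Corollary 1 |
| Worst set on $N$ scenarios | $\Theta(\sqrt N)$ | oracle | Theorem 4 |
| Worst polytope with $m$ inequalities | $6\sqrt m$, tight up to $O(\sqrt{\log m})$ | oracle | Theorem 4, Corollary 2 |
| $\chi^2$ ball of fixed radius | $\Theta(N^{1/4})$ | oracle | Corollary 2 |
| Kullback–Leibler ball of fixed radius | $\Theta(\log N/\log\log N)$ | oracle | Corollary 2 |
| $\{p:p_i\le1/(\beta N)\}$, fixed $\beta$ | exactly $1/\min\{\beta,1-\beta\}$ | NP ≠ RP | Theorem 6 |

The oracle lower bounds are unconditional. The upper bounds use a cover that depends only on $\mathcal P$. We do not claim that a smallest cover can be found efficiently in general. For the last four rows, the covers are constructed in polynomial time.

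**Organization.** Section 2 defines tractability and Hurwicz covers. Section 3 treats arbitrary ambiguity sets. Section 4 estimates covering numbers. Section 5 proves hardness for explicit linear programs, and Section 6 concludes.

**Notation.** We let $[N]=\{1,\dots,N\}$ with $N\ge2$. The vector $e$ has all entries one, $e_i$ is the $i$th unit vector, and $u=e/N$ is the uniform distribution. For $T\subseteq[N]$, we write $\mathbf 1_T$ for its indicator and $p(T)=p^\top\mathbf 1_T$. Absolute values and positive parts of vectors are taken entrywise. Sample average approximation (SAA) minimizes $u^\top Q(x)$.

## 2 Tractability and the Notion of a Hurwicz Cover

### 2.1 Tractability

An algorithm knows $\mathcal P$ and $Q$ and accesses $\mathcal X$ through *calls*. A call either minimizes a linear function over $\mathcal X$, or tests a point for membership and returns a separating inequality if the test fails. The algorithm is given a ball inside $\mathcal X$, a ball containing $\mathcal X$, and a bound $M$ on $|p^\top Q(x)|$ over $\mathcal P\times\mathcal X$. Let $\rho$ be the ratio of the outer radius to the inner one.

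**Definition 1.** A guarantee is *tractable* for a sequence $(\mathcal P_N)$ of ambiguity sets if a randomized algorithm meets it up to additive error $\varepsilon$, with probability at least $1/2$, using a number of calls polynomial in $N$, $n$, $\ln\rho$ and $\ln(M/\varepsilon)$. The best ratio is $\Theta(f(N))$ if some ratio $O(f(N))$ is tractable and no ratio $o(f(N))$ is.

Computation between calls is free, which strengthens the lower bounds. Given a cover, our algorithms only solve convex programs.

**Lemma 1.** *Let $\mathcal X_0$ be a polytope and $\mathcal X\supseteq\mathcal X_0$ a random polytope. Suppose that, for every $c$,*
$$\Pr\Big\{\min_{x\in\mathcal X}c^\top x<\min_{x\in\mathcal X_0}c^\top x\Big\}\le\delta.\tag{3}$$
*Then there is a valid oracle for $\mathcal X$ against which any algorithm making $k$ calls outputs a point of $\mathcal X\setminus\mathcal X_0$ with probability at most $(k+1)\delta$.*

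*Proof.* Fix an oracle for $\mathcal X_0$, and let the oracle for $\mathcal X$ repeat its answer whenever that answer is valid. Fix the random bits of the algorithm and run it on $\mathcal X_0$. Each of the $k$ answers is valid for $\mathcal X$ unless the event in (3) occurs for one specified $c$. If the output is outside $\mathcal X_0$, it belongs to $\mathcal X$ only if that event occurs for a fixed vector separating it from $\mathcal X_0$. A union bound completes the proof. □

### 2.2 Hurwicz Covers

**Definition 2.** A nonempty finite set $S\subseteq\mathcal P$ is a *$\lambda$-cover* if
$$\min_{p\in S}p^\top v\le H_\lambda(v)\qquad\text{for all }v\in\mathbb R^N.$$
The *Hurwicz covering number* $\kappa_\lambda=\kappa_\lambda(\mathcal P)$ is the least size of a $\lambda$-cover, or $\infty$ if none exists.

The number $\kappa_\lambda$ is nondecreasing in $\lambda$, and $\kappa_1$ is the number of extreme points of $\mathcal P$. Substituting $v=-w$ shows that $S$ is a $\lambda$-cover exactly when
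$$\max_{p\in S}p^\top w\ge\lambda D(w)+(1-\lambda)F(w)\qquad\text{for all }w\in\mathbb R^N.\tag{4}$$
Adding a multiple of $e$ to $w$ shifts both sides equally, so it suffices to check (4) when $F(w)=0$. Define
$$\mathcal Y_\lambda=\{y\in\mathbb R^N:D(y)=\lambda,\ F(y)=\lambda-1\}.$$

**Lemma 2.**

(i) *A finite set $S\subseteq\mathcal P$ is a $\lambda$-cover if, for each extreme point $p'$ of $\mathcal P$, some $p''\in\mathcal P$ satisfies $\lambda p'+(1-\lambda)p''\in\operatorname{conv}S$.*

(ii) *Suppose that, for every finite $Y\subseteq\mathcal Y_\lambda$ and every $\eta>0$, there are $p^1,\dots,p^K\in\mathcal P$ with $\min_j(p^j)^\top y\le\eta$ for all $y\in Y$. Then $\kappa_\lambda\le K$.*

*Proof.* For Part (i), verify (4) by choosing an extreme point $p'$ that attains $D(w)$.

For Part (ii), the conditions indexed by $(y,\eta)$ define closed subsets of the compact set $\mathcal P^K$ with the finite intersection property. Hence one tuple satisfies $\min_j(p^j)^\top y\le0=H_\lambda(y)$ on all of $\mathcal Y_\lambda$. Every $v$ with $D(v)>F(v)$ is a positive multiple of a vector in $\mathcal Y_\lambda$ plus a multiple of $e$. When $D(v)=F(v)$, the covering inequality is an equality. □

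For example, Part (i) shows that the center of a centrally symmetric set is a $1/2$-cover.

## 3 Regret and DFO with an Arbitrary Ambiguity Set

### 3.1 Upper Bounds

For a finite set $S\subseteq\mathcal P$, define the restricted regret
$$R_S(x)=\max_{p\in S}\Big\{p^\top Q(x)-\min_{y\in\mathcal X}p^\top Q(y)\Big\}.$$

**Theorem 1.** *Let $S$ be a $\lambda$-cover.*

(i) *Any minimizer of $\min_{p\in S}p^\top Q(x)$ over $\mathcal X$ attains optimism level $\lambda$. It is found by solving $|S|$ convex programs.*

(ii) *Every $x\in\mathcal X$ satisfies*
$$R(x)\le\frac{R_S(x)+R^*}{\lambda}.\tag{5}$$
*Hence any minimizer of $R_S$ has regret ratio $2/\lambda$, and ratio $1/\lambda$ if $|S|=1$. It is found by solving $|S|+1$ convex programs.*

*Proof.* Part (i) follows from $F(v)\le\min_{p\in S}p^\top v\le H_\lambda(v)$.

For Part (ii), let $x^*$ solve (2) and put $w=Q(x)-Q(x^*)$. Using $x$ as a benchmark for $x^*$ gives $F(w)=-D(-w)\ge-R^*$. Using $x^*$ as a benchmark for $x$ gives $\max_{p\in S}p^\top w\le R_S(x)$. By (4),
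$$\lambda D(w)\le R_S(x)+(1-\lambda)R^*.$$
Since $D$ is subadditive, $R(x)\le D(w)+R^*$, and (5) follows. Finally, $\min_xR_S(x)\le R^*$, and this minimum is zero when $|S|=1$. □

Convexity is used only to solve the subproblems, so (5) also holds for discrete decisions. The method does not estimate $R^*$: the restricted problem may have value zero while $R^*$ is large.

### 3.2 Lower Bounds

The next theorem shows that any successful algorithm forces the existence of a small cover.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $0<\mu<\lambda\le1$ and $0\le\varepsilon<(\lambda-\mu)^2$. Suppose that an algorithm makes at most $k$ calls and, with probability at least $1/2$, returns $x\in\mathcal X$ with*
$$F(Q(x))\le v_\lambda+\varepsilon\qquad\text{or}\qquad R(x)\le R^*/\lambda+\varepsilon.$$
*Then*
$$\kappa_\mu(\mathcal P)\le CN(k+1)\ln(k+2).$$
*This holds even if the algorithm only has to handle linear $Q$, $n\le N$, $M=2$, and polytopes with $B\subseteq\mathcal X\subseteq[-2,2]^n$, where $B=\{x:\|x-e\|_\infty\le1/n\}$.*

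*Proof.* The proof has four steps.

**Step I: A distribution of loss vectors.** Put $\delta=1/(4k+4)$, and say that $p$ *hits* $y$ if $p^\top y\le0$. Homogeneous halfspaces in $\mathbb R^N$ have VC dimension $N$. By the ε-net theorem [18], there is $K=O(N\delta^{-1}\ln\delta^{-1})$ such that, for any finitely supported probability measure on $\mathcal P$, some $K$ points of $\mathcal P$ meet every such halfspace of measure at least $\delta$. We assume $\kappa_\mu>K$ and derive a contradiction.

By Lemma 2(ii), there is a finite $Y\subseteq\mathcal Y_\mu$ such that no $K$ points of $\mathcal P$ hit all of $Y$. Thus no finitely supported measure on $\mathcal P$ hits each $y\in Y$ with probability at least $\delta$. Points of $\mathcal P$ have finitely many hitting patterns on $Y$. The minimax theorem for finite games therefore gives a random vector $y\in Y$ with
$$\Pr\{p^\top y\le0\}\le\delta\qquad\text{for every }p\in\mathcal P.\tag{6}$$

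**Step II: Coordinates.** Choose a basis $p^1,\dots,p^n\in\mathcal P$ of the linear span of $\mathcal P$ that has maximum volume. By Cramer's rule, each $p\in\mathcal P$ equals $\sum_jc_jp^j$ with $|c_j|\le1$. Also $\sum_jc_j=1$, because all these vectors are probability vectors.

Let $Q$ be a linear map with $(p^j)^\top Q(x)=x_j$ for all $j$. Any vector $v\in\mathbb R^N$ has the same expectations over $\mathcal P$ as $Q(x)$, where $x_j=(p^j)^\top v$. We identify $v$ with this $x$. Then $Y\subseteq[-1,1]^n$, and all expectations of points of $B$ lie in $[0,2]$.

**Step III: Hiding the vector $y$.** Let $A\subseteq Y$ have probability greater than $\delta$. By (6), no $p\in\mathcal P$ hits all of $A$. Hence $\min_{p\in\mathcal P}\max_{z\in\operatorname{conv}A}p^\top z\ge0$, and the minimax theorem gives $z_A\in\operatorname{conv}A$ with $F(z_A)\ge0$. Define
$$\mathcal X_0=\operatorname{conv}\big(\{0\}\cup B\cup\{z_A:\Pr(A)>\delta\}\big),\qquad\mathcal X=\operatorname{conv}(\mathcal X_0\cup\{y\}).$$
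Then $F\ge0$ on $\mathcal X_0$.

For any $c$, the set $A=\{y\in Y:c^\top y<\min_{x\in\mathcal X_0}c^\top x\}$ has probability at most $\delta$. Otherwise $z_A\in\mathcal X_0$ would satisfy the same strict inequality. By Lemma 1, the algorithm outputs a point of $\mathcal X\setminus\mathcal X_0$ with probability at most $1/4$.

**Step IV: Points of $\mathcal X_0$ fail both guarantees.** Let $x\in\mathcal X_0$. We have $v_\lambda\le H_\lambda(y)=\mu-\lambda$, so $F(x)\ge0>v_\lambda+\varepsilon$.

A distribution attaining $F(y)=\mu-1$ shows that $R(x)\ge1-\mu$. Now consider the decision $(1-\mu)y\in\mathcal X$. Against a benchmark in $\mathcal X_0$, its regret is at most $(1-\mu)D(y)=\mu(1-\mu)$. Against $y$, its regret is $D(-\mu y)=\mu(1-\mu)$. Convexity in the benchmark gives $R^*\le\mu(1-\mu)$. Therefore
$$R(x)-R^*/\lambda\ge(1-\mu)(1-\mu/\lambda)\ge(\lambda-\mu)^2>\varepsilon.$$
For some $y\in Y$, the algorithm thus succeeds with probability at most $1/4$, a contradiction. □

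Because $F\le H_\lambda$, the same lower bound applies to solving the Hurwicz model (1). Together, the two theorems give the main characterization.

**Corollary 1.** *Let $(\mathcal P_N)$ be any sequence of ambiguity sets, and let $\lambda_N\in[1/N,1]$.*

(i) *If $\kappa_{\lambda_N}(\mathcal P_N)$ is polynomially bounded, then optimism level $\lambda_N$ and regret ratio $2/\lambda_N$ are tractable.*

(ii) *If optimism level $\lambda_N$ or regret ratio $1/\lambda_N$ is tractable, then $\kappa_{(1-1/N)\lambda_N}(\mathcal P_N)$ is polynomially bounded.*

*Proof.* For Part (i), solve the programs of Theorem 1 by the ellipsoid method. By (5), their errors are multiplied by $O(1/\lambda_N)$. For Part (ii), apply Theorem 2 with $\mu=(1-1/N)\lambda_N$ and $\varepsilon=1/(2N^4)$. □

The constant 2 cannot be lowered. To show this, we use the set system of [19]. For a prime $s$ and $t\in[s]$, the graphs of the polynomials of degree less than $t$ over $\mathbb F_s$ are sets
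$$T_1,\dots,T_{s^t}\subseteq[s^2]\quad\text{with}\quad|T_j|=s,\qquad|T_j\cap T_l|\le t-1\ \ (j\ne l).\tag{7}$$
Let $a_j$ be the uniform distribution on $T_j$.

**Proposition 1.** *For every $\lambda\in(0,1/2]$ and $\alpha<2/\lambda$, there is a sequence of ambiguity sets with $\kappa_\lambda\le N$ for which regret ratio $\alpha$ is not tractable.*

*Proof.* Choose $\eta\in(0,\lambda/4]$ with $(2-4\eta)/\lambda>\alpha$. Use (7) with $s$ large and $t=\lfloor\eta s\rfloor$. In $\mathbb R^{s^2}\times\mathbb R^{s^2}$, take the convex hull of the points
$$(e_i,0),\qquad p_j^-=(a_j,-\lambda a_j),\qquad p_j^+=(a_j,(1-\lambda)a_j).$$
Let $\mathcal P$ be an affine copy of this set with $N=2s^2+1$, so that loss vectors are affine functions of $(a,g)$. The points $(e_i,0)$ form a $\lambda$-cover by Lemma 2(i). Indeed, for $p'=p_j^+$ take $p''=p_j^-$. For $p'=p_j^-$ take $p''=(a_j,\lambda^2a_j/(1-\lambda))$, which lies between $p_j^-$ and $p_j^+$.

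Define the loss vectors
$$x_j(a,g)=-a(T_j)-\frac2\lambda g(T_j),\qquad y_j(a,g)=\frac2\lambda\Big(1-\frac{2g(T_j)}{1-\lambda}\Big).$$
Their values are as follows, where $l\ne j$.

| | $(e_i,0)$ | $p_j^-$ | $p_j^+$ | $p_l^-$ | $p_l^+$ |
|---|---|---|---|---|---|
| $x_j$ | in $[-1,0]$ | $1$ | $1-2/\lambda$ | in $[0,\eta]$ | in $[-2\eta/\lambda,0]$ |
| $y_j$ | $\ge0$ | $\ge0$ | $-2/\lambda$ | $\ge0$ | $\ge0$ |

All these values are at most $6/\lambda$ in absolute value. Use the coordinates of Step II above and put $L=\lceil1/\eta\rceil$. Let $\mathcal X_0$ be the convex hull of $B$, all averages of $L$ distinct $x_j$, and all averages of $L$ distinct $y_j$. Let $\mathcal X=\operatorname{conv}(\mathcal X_0\cup\{x_j,y_j\})$ for a uniformly random $j$. As in Step III, condition (3) holds with $\delta=2L/s^t$, which is superpolynomially small.

Points of $\mathcal X_0$ have value at least $-1$ at each $(e_i,0)$, at least $0$ at each $p_l^-$, and at least $-4\eta/\lambda$ at each $p_l^+$, including $l=j$. The table then gives $R^*\le R(x_j)\le1$. On the other hand, every point of $\mathcal X_0$ has regret at least $(2-4\eta)/\lambda$ at $p_j^+$. Lemma 1 completes the proof. □

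### 3.3 MICP-R Approximations

Following [9], a set has an MICP formulation with $d$ integer variables if it is the projection of those points of a closed convex set whose last $d$ coordinates are integers. Continuous auxiliary variables are allowed.

**Theorem 3.** *Let $d_\lambda$ be the least number of integer variables in an MICP formulation of the epigraph of some function $G$ on $[-1,1]^N$ with $F\le G\le H_\lambda$. Then*
$$\log_2\kappa_\lambda-\log_2(N+1)\le d_\lambda\le\lceil\log_2\kappa_\lambda\rceil.$$

*Proof.* For the upper bound, take $G(v)=\min_{p\in S}p^\top v$ for a smallest cover $S$. Its epigraph is a union of $|S|$ polyhedra with a common recession cone. Give these polyhedra distinct binary labels and take the convex hull of the labeled pieces.

For the lower bound, consider a formulation with $d$ integer variables, a finite $Y\subseteq\mathcal Y_\lambda$, and $\eta>0$. Choose $s>0$ with $sY\subseteq[-1,1]^N$. Each $y\in Y$ has $G(sy)\le H_\lambda(sy)=0$, so $(sy,0)$ is represented with some $z_y\in\mathbb Z^d$. Let $W=\operatorname{conv}\{(sy,z_y):y\in Y\}$. By convexity of the formulation, every $(v,z)\in W$ with integer $z$ satisfies $F(v)\le G(v)\le0$.

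Thus the compact convex sets $W\cap\{(v,z):p^\top v\ge s\eta\}$, $p\in\mathcal P$, have no common point in $\mathbb R^N\times\mathbb Z^d$. By compactness, finitely many of them have none. The mixed-integer Helly theorem [20] states that such a finite family of convex sets has a subfamily of at most $(N+1)2^d$ members with no common point in $\mathbb R^N\times\mathbb Z^d$. For each $y\in Y$, one of the corresponding distributions satisfies $p^\top y<\eta$. Lemma 2(ii) gives $\kappa_\lambda\le(N+1)2^d$. □

## 4 Covering Numbers of Ambiguity Sets

### 4.1 General Convex and Polyhedral Ambiguity Sets

**Theorem 4.**

(i) *Every ambiguity set has an $N^{-1/2}$-cover with at most $N^2$ points.*

(ii) *For a rational polytope given by $m$ inequalities and any number of equations, a $1/(3\sqrt m)$-cover with at most $m+2\sqrt m$ points can be found in deterministic polynomial time.*

(iii) *For $N=s^2$ with $s$ prime and $t\in[s]$, some ambiguity set has $\kappa_{t/\sqrt N}\ge N^{(t-1)/2}$.*

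*Consequently, the best regret ratio for the worst ambiguity set is $\Theta(\sqrt N)$, and polytopes admit ratio $6\sqrt m$.*

*Proof.* (i) The Kiefer–Wolfowitz theorem [21], with Carathéodory's theorem, gives a probability measure $\pi$ on a set $S\subseteq\mathcal P$ of at most $N^2$ points such that
$$\max_{p\in\mathcal P}(p^\top w)^2\le N\sum_{p\in S}\pi(p)(p^\top w)^2\qquad\text{for all }w.$$
If $F(w)=0$, all these expectations are nonnegative. Hence $D(w)\le\sqrt N\max_{p\in S}p^\top w$.

(ii) We may assume that $\mathcal P$ is not a single point. Let $s_j(p)\ge0$ be the slack functions of its inequalities. Discard those that vanish on $\mathcal P$, and scale the others to have maximum one. Put a maximizer of each $s_j$ in $S$.

Next, let $J$ contain all remaining indices and set $c_j=0$ for each of them. While some vertex $p$ of $\mathcal P$ satisfies $\sum_{j\in J}s_j(p)>\sqrt m$, add $p$ to $S$, increase $c_j$ by $s_j(p)$ for $j\in J$, and remove from $J$ every index with $c_j\ge1$. Each round is one linear program and increases $\sum_jc_j$ by more than $\sqrt m$. Since $c_j\le2$, there are at most $2\sqrt m$ rounds.

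Suppose that $F(w)=0$, and let $\tau=\max_{p\in S}p^\top w$. By linear programming duality, $p^\top w=\sum_jb_js_j(p)$ on $\mathcal P$ for some $b\ge0$. The maximizer of $s_j$ shows that $b_j\le\tau$. Summing $p^\top w$ over the rounds gives
$$\sum_{j\notin J}b_j\le\sum_jb_jc_j\le2\sqrt m\,\tau.$$
For every $p\in\mathcal P$, the stopping rule now yields
$$p^\top w\le\sum_{j\notin J}b_j+\tau\sum_{j\in J}s_j(p)\le3\sqrt m\,\tau.$$

(iii) Let $\mathcal P$ be the convex hull of the distributions $a_j$ from (7). By (4) with $w=\mathbf 1_{T_j}$, a $t/s$-cover contains, for each $j$, a point with $p(T_j)\ge t/s$. A convex combination $p=\sum_lc_la_l$ has $p(T_j)\le c_j+(t-1)/s$, so this requires $c_j\ge1/s$. Each point therefore serves at most $s$ indices, and the cover has at least $s^{t-1}$ points.

The final statement follows from Corollary 1, letting $t$ tend to infinity arbitrarily slowly in Part (iii). □

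### 4.2 Permutation-Invariant Ambiguity Sets

Many data-driven ambiguity sets are invariant under permutations of the scenarios. For such a set, define
$$\psi(\theta)=\max\{D(v):v\in[0,1]^N,\ u^\top v\le\theta\},\qquad\delta=\psi(1/N),\qquad\Lambda=\frac{\psi(\delta)}{\delta}.$$
Permutation invariance gives $D(\mathbf 1_T)=\psi(|T|/N)$. In particular, $\delta$ is the largest probability that one scenario can receive.

**Theorem 5.** *Let $\mathcal P$ be permutation invariant. Suppose that, for some $c\in(0,1]$, it contains every probability vector with $|Np_i-1|\le c$ for all $i$.*

(i) *Let $p^i$ put mass $\delta$ on scenario $i$ and spread the rest evenly. Then $\{p^1,\dots,p^N\}$ is a $c/(3\Lambda)$-cover.*

(ii) *Every $\lambda$-cover with $K$ points has $\lambda\le2(2+\ln(4K))/\Lambda$.*

*Proof.* (i) Averaging over the permutations that fix $i$ shows that $p^i\in\mathcal P$. Suppose that $F(w)=0$, and put $\tau=\max_i(p^i)^\top w$ and $\bar w=u^\top w$. The average of the $p^i$ is $u$, so $0\le\bar w\le\tau$.

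Let $v=(w-\bar we)_+$ and $J=\{i:w_i>\bar w\}$. The vector $u-(c/N)(\mathbf 1_J-|J|u)$ belongs to $\mathcal P$, and its expectation of $w$ is $\bar w-cu^\top v\ge0$. Hence $u^\top v\le\tau/c$.

Since $N\delta\ge1+c$, we also have
$$(p^i)^\top w=\bar w+\frac{N\delta-1}{N-1}(w_i-\bar w),\qquad\frac{N\delta-1}{N-1}\ge\frac{c\delta}2.$$
Thus every entry of $v$ is at most $2\tau/(c\delta)$. If $\tau=0$, then $v=0$ and $D(w)=0$. Otherwise, dividing $v$ by this bound gives a vector in $[0,1]^N$ with mean at most $\delta$. Therefore
$$D(w)\le\bar w+D(v)\le\tau+\frac{2\tau}{c\delta}\psi(\delta)\le\frac{3\Lambda}c\tau,$$
where the last step uses $\Lambda\ge1$.

(ii) Let $T$ contain each index independently with probability $\theta$. If $p\ge0$ has sum at most one and entries at most $b$, then $\mathbb E\exp(p(T)/b)\le\exp(2\theta/b)$. By Markov's inequality,
$$\Pr\{p(T)\ge2\theta+b\ln(4K)\}\le\frac1{4K}.\tag{8}$$
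Take $\theta=b=\delta$. With probability at least $1/2$, we have $|T|\ge\lfloor\delta N\rfloor\ge\delta N/2$, and then $D(\mathbf 1_T)\ge\psi(\delta/2)\ge\psi(\delta)/2$. By (8), some such $T$ also satisfies $p(T)\le\delta(2+\ln(4K))$ at all $K$ points of the cover. Apply (4) to $w=\mathbf 1_T$. □

We apply the theorem to the following sets of probability vectors:
$$\mathcal P_{\rm KL}=\Big\{p:\sum_ip_i\ln(Np_i)\le r\Big\},\quad\mathcal P_{\chi^2}=\{p:N\|p-u\|_2^2\le r\},\quad\mathcal P_\beta=\Big\{p:p_i\le\frac1{\beta N}\ \forall i\Big\}.$$
For $0<\theta<1$, the first two satisfy, respectively,
$$\min\Big\{1,\frac r{\ln(1/\theta)}\Big\}\le\psi(\theta)\le\frac{r+1}{\ln(1/\theta)},\tag{9}$$
$$\min\big\{1,\theta+\sqrt{r\theta(1-\theta)}\big\}\le\psi(\theta)\le\sqrt{(1+r)\theta}.\tag{10}$$
The lower bounds are asserted when $\theta N$ is an integer. They come from distributions that are constant on a set of size $\theta N$ and on its complement. The upper bound in (9) follows from the entropy inequality $s\,p^\top v\le r+\ln(N^{-1}\sum_i\exp(sv_i))$ with $s=\ln(1/\theta)$. The upper bound in (10) is the Cauchy–Schwarz inequality.

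**Corollary 2.** *For fixed $r>0$, the best regret ratio is $\Theta(\log N/\log\log N)$ for $\mathcal P_{\rm KL}$ and $\Theta(N^{1/4})$ for $\mathcal P_{\chi^2}$. Both are attained with $N+1$ convex programs. For $\mathcal P_\beta$ with $\beta N=\lceil\sqrt{N\ln N}\rceil$, which has $2N$ inequalities, no ratio $o(\sqrt{N/\log N})$ is tractable.*

*Proof.* Both balls satisfy the hypothesis of Theorem 5 with $c=\min\{1,\sqrt r\}$. By (9) and (10), the stated orders are those of $\Lambda$, which proves the upper bounds.

For the lower bounds, Corollary 1 lets us consider only covers of size $K=N^{O(1)}$. For the two balls, it suffices to improve the estimate in Theorem 5(ii) to $p(T)=O(\delta)$.

**Case 1: The Kullback–Leibler ball.** Here $\delta=\Theta(1/\log N)$. The entries of $p$ above $N^{-1/2}$ have total mass at most $\psi(N^{-1/2})=O(\delta)$. Apply (8) to the other entries with $\theta=\delta$ and $b=N^{-1/2}$.

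**Case 2: The $\chi^2$ ball.** Here $\delta=\Theta(N^{-1/2})$, and at most $(1+r)N^{1/5}$ entries of $p$ exceed $N^{-3/5}$. The probability that $T$ contains $j$ or more of them is at most $((1+r)N^{1/5}\delta)^j$. For a suitable constant $j$ and large $N$, this is at most $1/(8K)$. Outside that event, these entries contribute at most $j\delta$. Apply (8) to the others with $\theta=\delta$ and $b=N^{-3/5}$. The total failure probability over the cover is at most $3/8<1/2$.

**Case 3: The set $\mathcal P_\beta$.** Use (8) with $\theta=\beta$ and $b=1/(\beta N)$. With probability at least $1/2$, we have $|T|\ge\beta N$ and $D(\mathbf 1_T)=1$. Hence $\lambda\le2\beta+\ln(4K)/(\beta N)=O(\sqrt{\log N/N})$. □

SAA can be much worse on the two balls. Let $Q(x)=x$ and let $\mathcal X$ be the segment from $0$ to $y=u-e_1$. Then $0$ is an SAA solution, with regret $a=\delta-1/N$. With $b=D(y)\le1/N$, the decision $ay/(a+b)$ has regret $ab/(a+b)$. The ratio of SAA is thus at least $1+a/b\ge N\delta$, which is $\Omega(N/\log N)$ for the Kullback–Leibler ball.

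## 5 NP-hardness of Regret for Explicit Linear Programs

In this section, $Q$ is linear and $\mathcal X$ is a polytope given by rational inequalities.

**Theorem 6.** *Suppose that NP ≠ RP.*

(i) *For $\mathcal P_\beta$ with fixed rational $\beta\in(0,1)$, SAA has regret ratio $1/\min\{\beta,1-\beta\}$, and no polynomial-time algorithm has a smaller constant ratio.*

(ii) *For $\mathcal P_{\rm KL}$ and $\mathcal P_{\chi^2}$ with fixed $r>0$, no polynomial-time algorithm has a constant ratio.*

Hardness of computing $R^*$ would not suffice, because an algorithm only has to return a decision. As in Theorem 2, we need a polytope with essentially one useful direction that is hard to find. We build it from the following published result.

**Lemma 3** (smooth strong canonical PCPs, [15]). *There are constants $q\in\mathbb N$ and $\gamma>0$, and a polynomial-time map from Boolean formulas to systems of constraints on $L$ Boolean variables, with the following properties.*

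(a) *Each constraint involves at most $q$ variables, and all variables occur in the same number of constraints.*

(b) *Solutions of the system correspond bijectively to satisfying assignments of the formula.*

(c) *An assignment at relative Hamming distance $d$ from the solution set violates at least a fraction $\gamma d$ of the constraints. Here $d=1$ if there is no solution.*

For such a system and an integer $\ell$, let $\mathcal X$ be the following Sherali–Adams polytope. A point $x$ consists of a nonnegative measure $x_A$ on $\{0,1\}^A$ for each $A\subseteq[L]$ with $|A|\le\ell$. These measures have consistent marginals and a common total mass of at most one. Each $x_A$ vanishes on assignments that violate a constraint contained in $A$. For fixed $\ell$, this polytope has polynomial size.

For a tuple $I$ of variables, let $x_I$ be the induced measure on binary strings. If the system has a unique solution $z$, the superscript $\circ$ denotes removal of the atom at $z_I$. If it has no solution, the superscript has no effect.

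**Lemma 4.** *For every $\eta>0$, there are constants $G$ and $\ell$ with the following property. Let $k=2^G$, let $g\in[G]$ and $I\in[L]^k$ be independent and uniform, and let $I_g$ consist of the first $2^g$ entries of $I$. If the system has at most one solution, then*
$$\mathbb E_{g,I}\|x_{I_g}^\circ\|_2\le\eta\qquad\text{for every }x\in\mathcal X.$$

*Proof.* By homogeneity, we may assume that $x$ has mass one. Put $\ell=Jk+q$, where the integer $J$ is chosen below.

**Step I: Conditioning.** Draw independent uniform variables $i_1,\dots,i_\ell$, and draw their values $\sigma_1,\dots,\sigma_\ell$ from $x$. Let $W_t=(i_1,\sigma_1,\dots,i_t,\sigma_t)$, and let $h_t$ be the entropy, in nats, of $\sigma_{t+1}$ given $(W_t,i_{t+1})$. The pairs $(i_t,\sigma_t)$ are exchangeable, so $h_t$ is nonincreasing. Since $h_t\in[0,1]$, some $t\le(J-1)k$ has $h_t-h_{t+k}\le1/J$.

Write $W=W_t$ and $I=(i_{t+1},\dots,i_{t+k})$. Let $x_I^W$ be the conditional law of the next $k$ values, and let $\pi_I^W$ be the product of its marginals. By consistency, any collection of pairs $(i_j,\sigma_j)$ is independent of the remaining positions. In particular, $I$ is independent of $W$, and $x_I=\mathbb E_Wx_I^W$. The chain rule gives
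$$\mathbb E\,\mathrm{KL}(x_I^W\,\|\,\pi_I^W)=\sum_{j=0}^{k-1}(h_t-h_{t+j})\le k/J.$$
By Pinsker's inequality, $\mathbb E\|x_I^W-\pi_I^W\|_1\le\sqrt{2k/J}$. The same bound holds for each prefix $I_g$. Convexity of the norm yields
$$\mathbb E\|x_{I_g}^\circ\|_2\le\mathbb E\|(\pi_{I_g}^W)^\circ\|_2+\sqrt{2k/J}.\tag{11}$$

**Step II: Errors are bounded by randomness.** Fix $W$. Let $\hat z_i$ be a most likely value of variable $i$ given $W$. Let $b_i\le1/2$ be the probability of the other value, and let $\bar b$ be the average of the $b_i$.

Since $t+q\le\ell$, each constraint has a conditional local distribution, and it holds under that distribution with probability one. If $\hat z$ violates a constraint, the $b_i$ of its variables therefore sum to at least one. By Lemma 3(a), $\hat z$ violates at most a fraction $q\bar b$ of the constraints.

Put $C_0=1+q/\gamma$. If the solution $z$ exists, Lemma 3(c) shows that a uniformly random variable differs from $z$ with conditional probability at most $C_0\bar b$. If there is no solution, it shows that $C_0\bar b\ge1$. In both cases,
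$$\mathbb E_I\|(\pi_{I_g}^W)^\circ\|_2\le\mathbb E_I\|(\pi_{I_g}^W)^\circ\|_1\le C_02^g\bar b.\tag{12}$$

**Step III: Averaging over lengths.** We have $b_i^2+(1-b_i)^2\le1-b_i$, so $\mathbb E_I\|\pi_{I_g}^W\|_2^2\le(1-\bar b)^{2^g}$. When $\bar b>0$, it follows that
$$\mathbb E_I\|(\pi_{I_g}^W)^\circ\|_2\le\exp(-2^g\bar b/2)\le\frac1{2^g\bar b}.\tag{13}$$
Use (12) when $2^g\bar b\le1$ and (13) otherwise. The two geometric series over $g$ sum to at most $2C_0+2$. By (11),
$$\mathbb E_{g,I}\|x_{I_g}^\circ\|_2\le\frac{2C_0+2}G+\sqrt{2k/J}.$$
Choose $G$ and then $J$ to make both terms at most $\eta/2$. □

*Proof of Theorem 6.* Let $\lambda=\min\{\beta,1-\beta\}$. For $p\in\mathcal P_\beta$, the vector $(u-\lambda p)/(1-\lambda)$ belongs to $\mathcal P_\beta$. Hence $\{u\}$ is a $\lambda$-cover, and Theorem 1 gives the ratio of SAA. We prove the hardness statements together.

**Step I: Parameters.** Fix a rational $\beta=a/b\in(0,1)$. For each of the three families, there is a function $\omega$, independent of $N$, with $\psi\le\omega$ and $\omega(\eta)\to0$ as $\eta\to0$. For $\mathcal P_\beta$ take $\omega(\eta)=\eta/\beta$, and for the balls use (9) and (10). Let $\psi_0$ be a lower bound on $\psi(\beta)$ that is valid whenever $\beta N$ is an integer. We rule out every constant ratio
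$$\alpha<\frac{\psi_0-\beta}{\beta(1-\beta)}.\tag{14}$$
Choose a rational $\eta>0$ such that
$$\alpha\big(\beta(1-\beta)+\omega(\eta)\big)<\psi_0-\beta-\omega(\eta).\tag{15}$$

**Step II: The instance.** Take a formula with at most one satisfying assignment, and construct $\mathcal X$ as in Lemma 4. A scenario is a triple $(g,I,f)$, where $g\in[G]$, $I\in[L]^k$, and $f$ maps binary strings of length at most $k$ to $[b]$. There are polynomially many scenarios. Define
$$\phi_f(\sigma)=\beta-\mathbf 1\{f(\sigma)\le a\},\qquad Q(x,(g,I,f))=\sum_\sigma x_{I_g}(\sigma)\phi_f(\sigma).$$
For uniform $f$, the values $\phi_f(\sigma)$ are independent, have mean zero, and are bounded by one in absolute value. Let $E(x)$ be defined like $Q(x)$, with $x_{I_g}^\circ$ in place of $x_{I_g}$. The Cauchy–Schwarz inequality and Lemma 4 give $u^\top|E(x)|\le\eta$. Since $|E(x)|\le e$, we obtain $D(|E(x)|)\le\omega(\eta)$.

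If the formula is unsatisfiable, then $Q=E$. Every feasible decision then satisfies $u^\top|Q(x)|\le\eta$.

**Step III: The satisfiable case.** Let $x^z\in\mathcal X$ consist of the point masses at the solution $z$, and put $y=Q(x^z)$. This vector equals $\beta-1$ on a set $T$ of exactly $\beta N$ scenarios and equals $\beta$ elsewhere. For every $x\in\mathcal X$ and every scenario $i$,
$$Q(x)_i=t_iy_i+E(x)_i\qquad\text{for some }t_i\in[0,1].$$
For either value of $y_i$, we have $(1-\beta-t_i)y_i\le\beta(1-\beta)$. Therefore
$$R^*\le R\big((1-\beta)x^z\big)\le\beta(1-\beta)+\omega(\eta).$$

Now suppose that $u^\top|Q(x)|\le\eta$. Using the benchmark $x^z$ and a distribution with $p(T)\ge\psi_0$ gives $R(x)\ge\psi_0-\beta-\omega(\eta)$. By (15), such a decision does not have ratio $\alpha$.

Thus the output $x$ of an $\alpha$-approximation algorithm satisfies $u^\top|Q(x)|>\eta$ exactly when the formula is satisfiable. By the Valiant–Vazirani theorem [22], deciding formulas with at most one satisfying assignment in polynomial time implies NP = RP.

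**Step IV: The three families.** For the balls, (9) and (10) show that the right side of (14) can be made to tend to infinity as $\beta\to0$. This proves Part (ii).

For $\mathcal P_\beta$, we have $\psi_0=1$, so every ratio below $1/\beta$ is excluded. The map $p\mapsto(u-\beta p)/(1-\beta)$ sends $\mathcal P_\beta$ onto $\mathcal P_{1-\beta}$, and our loss vectors satisfy $u^\top Q(x)=0$. Negating the losses therefore converts the instances for $\mathcal P_{1-\beta}$ into instances for $\mathcal P_\beta$, with all regrets multiplied by one positive constant. Every ratio below $1/(1-\beta)$ is thus excluded as well. □

**Corollary 3.** *Unless NP = RP, minimax regret linear programming with interval costs has no polynomial-time algorithm with a constant ratio below 2.*

*Proof.* Use the construction above with $a=1$ and $b=2$. Exchanging the two values of $f$ negates the loss, so the entries of any difference $w=Q(x)-Q(x')$ come in opposite pairs. For $\mathcal P_{1/2}$ this gives $D(w)=\|w\|_1/N$. Introduce variables $v=Q(x)$ with cost intervals $[-1/N,1/N]$, and give $x$ cost zero. The resulting linear program has the same regret function. □

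## 6 Conclusion

For every convex ambiguity set on finitely many scenarios, the Hurwicz covering number determines the attainable level of optimism, the number of integer variables needed to model it, and, within a factor of two, the attainable regret ratio. This yields optimal-order algorithms for Kullback–Leibler and $\chi^2$ balls. For uniformly capped probabilities and for interval costs, the classical one-scenario rules are optimal unless NP = RP.

Two questions remain open. One is whether the growing lower bounds in Table 1, proved here for oracle access, hold at the same orders for explicit linear programs. The other is whether a nearly smallest Hurwicz cover of a given polytope can be computed efficiently.
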